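# A Nearly Tight Lower Bound for Randomized Newton Coordinate Descent on L2-loss Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Hsieh and Lin (2008) train L2-loss linear support vector machines by one-variable Newton steps with a line search, and recommend visiting the features in random order. Let $H$ be the largest coordinate Lipschitz constant. With fixed step sizes, randomized coordinate descent needs $O(H\log(1/\varepsilon))$ passes. We prove that their method does not attain this rate. For large $H$ and relative accuracy $e^{-\Theta(H)}\le\varepsilon\le1/2$, we construct a problem and an initial point for which it needs $\Omega(H^2\log(1/\varepsilon)/\log H)$ passes with high probability, under both independent sampling and random permutations. For independent sampling, this is tight up to the factor $\log H$. The problem has $\mathrm{poly}(H/\varepsilon)$ features and exponentially many instances. Many features are necessary for independent sampling: with $n$ features, $O(n^5H\log(1/\varepsilon))$ passes suffice with constant probability.

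**Keywords:** linear support vector machines, randomized coordinate descent, line search, lower bounds

## 1. Introduction

Given instances $\mathbf x_j\in R^n$ with labels $y_j\in\{-1,+1\}$, $j=1,\dots,l$, and a penalty $C>0$, the L2-loss linear support vector machine (L2-SVM) minimizes

$$f(\mathbf w)=\frac12\mathbf w^T\mathbf w+C\sum_{j=1}^l(1-y_j\mathbf w^T\mathbf x_j)_+^2. \tag{1}$$

This function is 1-strongly convex. Its curvature along any coordinate is at most

$$H=1+2C\max_i\sum_{j=1}^l x_{ji}^2,$$

so $H$ serves as the condition number for coordinate methods.

Chang et al. (2008) update one variable at a time. They compute a Newton step and shorten it until $f$ decreases by a small multiple of the squared step length. For independently sampled coordinates, their Theorem 4 gives

$$O\big(nl^2C^3P^6(\#\mathrm{nz})\log(1/(\delta\varepsilon))\big) \tag{2}$$

steps with confidence $1-\delta$. They also propose a version that draws a new random permutation for each pass.

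Later work suggests that a bound linear in $H$ should hold. With fixed step sizes, $O(nH\log(1/\varepsilon))$ steps suffice in expectation, both for independent sampling (Nesterov, 2012) and for random permutations (Li and Sun, 2026). A Newton step does much worse than a fixed step only if it jumps over the one-variable minimizer and lands at almost the same function value. One would expect a random order to prevent such coincidences from recurring.

In this paper we show that they can recur throughout a run. We call $\mathbf w$ an $\varepsilon$-accurate solution if

$$f(\mathbf w)-f(\mathbf w^*)\le\varepsilon\,\big(f(\mathbf w^0)-f(\mathbf w^*)\big),$$

where $\mathbf w^0$ is the initial point and $\mathbf w^*$ is the minimizer. We prove two results.

1. For large $H$ and $e^{-\Theta(H)}\le\varepsilon\le1/2$, there are a problem and an initial point for which both random orders need $\Omega(nH^2\log(1/\varepsilon)/\log H)$ steps with high probability.
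2. For independent sampling, $O(\min\{nH^2,n^6H\}\log(1/(\delta\varepsilon)))$ steps suffice on every problem.

Thus the factor $CP^2(\#\mathrm{nz})$ can be removed from (2). In the remaining bound $n(ClP^2)^2$, the exponent 2 cannot be lowered.

Section 2 states the results, and Section 3 describes the hard problem. Section 4 reviews related methods, and Section 5 discusses limitations. Proofs are in Appendix A.

**Notation** We write $(x)_+=\max(x,0)$ and $P=\max_{j,i}|x_{ji}|$, so $H\le1+2ClP^2$. The number of nonzero data entries is #nz. A term $(x)_+^2$ is *active* if $x>0$, and an ordinary square is always active. A *round*, or pass, consists of $n$ steps. The line search parameters $\sigma\in(0,1/2)$ and $\beta\in(0,1)$ are fixed, and hidden constants may depend on them.

## 2. Complexity of Randomized Coordinate Descent

Algorithm 1 is the step of Chang et al. (2008). It uses the generalized second derivative of Mangasarian (2002).

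---

**Algorithm 1** One step on coordinate $i$

1. Let $D(z)=f(\mathbf w+z\mathbf e_i)$ and $D''(0)=1+2C\sum_{j:\,y_j\mathbf w^T\mathbf x_j<1}x_{ji}^2$.
2. Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which $z=-\lambda D'(0)/D''(0)$ satisfies
$$D(z)-D(0)\le-\sigma z^2. \tag{3}$$
3. Replace $\mathbf w$ by $\mathbf w+z\mathbf e_i$.

---

In the *independent order*, each coordinate is drawn uniformly and independently. In the *permuted order*, each round follows a new uniform permutation.

Let $g=D'(0)$. Condition (3) guarantees a decrease of order only $g^2/H^2$. For the L2 loss, repeating the step recovers the missing factor.

**Lemma 1** *Six consecutive steps on the same coordinate decrease $f$ by at least $5^{-12}\beta g^2/H$, where $g$ is the partial derivative before the first step.*

The proof is in Appendix A.1. The two guarantees give the following upper bound.

**Theorem 2** *Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the independent order reaches an $\varepsilon$-accurate solution within*

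$$O\big(\min\{nH^2,\ n^6H\}\log(1/(\delta\varepsilon))\big)$$

*steps.*

The proof is in Appendix A.2. Our main result shows that the first term in the minimum is nearly attained.

**Theorem 3** *For every sufficiently large even integer $h$ and every $\varepsilon\in[e^{-h},1/2]$, there are a problem (1) with*

$$H=\Theta(h),\qquad ClP^2=O(h\log h),\qquad n\le(h/\varepsilon)^{O(1)}$$

*and an initial point with the following property. Under either order, with probability at least $1-1/h$, no iterate in the first*

$$\Omega\left(\frac{h^2}{\log h}\log\frac1\varepsilon\right)$$

*rounds is $\varepsilon$-accurate.*

The proof is in Appendices A.3–A.6. Take $\varepsilon=1/2$ and any $\alpha<2$. Then neither order admits a general bound of $nH^\alpha\,\mathrm{polylog}(n)$ or $n(1+ClP^2)^\alpha\,\mathrm{polylog}(n)$ steps. Theorem 2 also shows that an example this slow for the independent order must have $n=\Omega((H/\log H)^{1/5})$.

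## 3. Construction of the Hard Problem

In this section we explain the mechanism, define a piecewise quadratic function $F$, and convert it into training data.

### 3.1 The Mechanism

Almost all of the objective gap, about $h^2/\log h$, lies along one direction. Progress in that direction is blocked by an active term of value about $h$.

When a Newton step removes this term, it activates another of almost the same value. After three such steps the blocking term has moved to the next stage of a ring, and the objective has decreased by only $O(1)$.

The difficulty is to keep the values matched under a random order. We use groups of interchangeable coordinates, since a large group responds long before a small one is sampled. Some groups carry the blocking term forward. Others are very weakly coupled to the rest. They measure the current state and switch on the right number of small loss terms for the next steps to pass (3) narrowly.

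### 3.2 Variables and Objective Function

Let $\kappa$ and $K_1$ be sufficiently large integer constants. Put

$$\tau=\lceil K_1\log h\rceil,\qquad m=\lceil\sqrt{30\tau}\,\rceil^2,\qquad\theta=1-\frac{3m}h,\qquad\eta=\lceil h/\varepsilon\rceil^{-20}.$$

There are $m$ *stages*, indexed by $t$ modulo $m$. The index $k$ ranges over $h/2,\dots,2h$. The coordinates of the variable $\mathbf u$ are divided into four levels.

| Level | Coordinates |
|---|---|
| 0 | one coordinate $\sqrt m\,p$, and one coordinate $a_t$ per stage |
| 1 | *registers* $Y_t,Z_{t,k},Z'_{t,k}$, each the sum of its own $\eta^{-40}$ coordinates |
| 2 | a vector $\mathbf b_t$ of $\eta^{-120}$ coordinates per stage |
| 3 | a vector $\mathbf c_t$ of $\eta^{-360}$ coordinates per stage |

Coordinates of levels 2 and 3 are called *nodes*. Let $\bar b_t$ and $\bar c_t$ be the sums of the entries of $\mathbf b_t$ and $\mathbf c_t$, and let $s_t=p-a_t$.

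For numbers $r$ and $s$, define

$$\zeta'=\tfrac12\big((1-3\kappa^2/h)r+s\big),\qquad\zeta=\tfrac12(\zeta'+s). \tag{4}$$

To each register $U$ we attach a linear form $L_U=\alpha_Ur+\alpha'_Us$:

$$L_{Y_t}=\zeta,\qquad L_{Z_{t,k}}=(h-\kappa^2)r-k\zeta,\qquad L_{Z'_{t,k}}=(h-2\kappa^2)r-k\zeta'. \tag{5}$$

The coefficients $\alpha_U,\alpha'_U$ are rational and $O(h)$.

Let $\boldsymbol\xi$ be a vector of signs, and let $\mathbb E$ denote the average over all its values. With $U$ ranging over the registers of stage $t$, define

$$\begin{aligned}
W_t&=2\boldsymbol\xi^T\mathbf b_t-s_t-\frac{\eta^2}h\sum_U\alpha_UU, & V_t&=\boldsymbol\xi^T\mathbf b_t-s_t/\kappa,\\
J_{t,k}&=Y_t+Z_{t,k}+2s_t-4\bar b_t-\bar c_t, & J'_{t,k}&=Z'_{t,k}+2\boldsymbol\xi^T\mathbf c_t-s_{t+1}-\bar b_{t+1}.
\end{aligned}$$

Each value of $\boldsymbol\xi$ gives one *row*. We call $J_{t,k}$ and $J'_{t,k}$ the *gates* of stage $t$.

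Let $\mu_{h/2}=h/4$ and $\mu_k=(2k-1)/h$ for $k>h/2$, so that $\sum_{k'\le k}\mu_{k'}=k^2/h$. The objective is

$$\begin{aligned}
F(\mathbf u)=\frac12\|\mathbf u\|^2+\sum_t\Big[&\frac12(a_t-2\theta p)^2+h\,\mathbb E(W_t)_+^2+\kappa\,\mathbb E(V_t)_+^2\\
&+\sum_k\mu_k\Big(\frac12(J_{t,k})_+^2+\mathbb E(J'_{t,k})_+^2\Big)\\
&+\frac{\eta^2}2\sum_U(U-\alpha'_Us_{t+1})^2+\frac\eta2\sum_{U\ne Y_t}(U)_+^2\Big].
\end{aligned} \tag{6}$$

Its minimum is $F(\mathbf 0)=0$. We often use the identity

$$\tfrac12a_t^2+\tfrac12(a_t-2\theta p)^2=(a_t-\theta p)^2+\theta^2p^2. \tag{7}$$

Put $r_t=2\,\mathbb E(W_t)_+$. For stage $t$ we evaluate (4) and (5) at $(r,s)=(r_t,s_{t+1})$. The *target* of $Y_t$ is $L_{Y_t}$. The target of any other register $U$ is $\min(0,L_U)$.

The initial point $\mathbf u^0$ has $p=h/(3m)$ and $a_t=\theta p$, so every $s_t=1$. The first entry of $\mathbf b_0$ is 1, and all other nodes are 0. Each register equals its target computed with $r=1$ in stage 0 and $r=0$ elsewhere, and this value is split equally among its coordinates. By (7),

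$$F(\mathbf u^0)=(1+o(1))\frac{h^2}{6m}\le h^2. \tag{8}$$

### 3.3 Conversion into Training Data

**Lemma 4** *There is a problem (1) with $H=\Theta(h)$ and $ClP^2=O(mh)$ such that $f(\mathbf w^*+\mathbf u)-f(\mathbf w^*)=F(\mathbf u)$ near $\mathbf u=\mathbf 0$. The generalized second derivatives agree there, and $H$ also bounds the coordinate curvatures of $F$.*

The proof is in Appendix A.3. Since $F$ is positively homogeneous of degree two, Algorithm 1 commutes with positive scaling of $\mathbf u$. Its iterates and trial points are bounded, because $F$ never increases. We therefore take $\mathbf w^0-\mathbf w^*$ to be a sufficiently small positive multiple of $\mathbf u^0$. It then suffices to analyze Algorithm 1 on $F$, started at $\mathbf u^0$.

## 4. Related Methods

In this section we compare our results with three lines of work.

### 4.1 Fixed Steps and Exact Minimization

Leventhal and Lewis (2010), Nesterov (2012), and Richtárik and Takáč (2014) prove bounds linear in the condition number for independent sampling. Li and Sun (2026) obtain the same order for random permutations with fixed coordinate steps, with a matching quadratic example. These results do not cover Algorithm 1. On our problem it is slower than the fixed-step methods by a factor $\Omega(H/\log H)$.

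### 4.2 Sufficient Decrease and Armijo Conditions

Condition (3) is the decrease condition of feasible descent methods. Wang and Lin (2014) analyze these methods, and Ma et al. (2016) analyze randomized versions. Their general upper bounds are quadratic in the Lipschitz constants. The term $nH^2$ in Theorem 2 is of this kind and follows from a standard argument. Our contributions are the lower bound and the term $n^6H$.

Tseng and Yun (2009) and Yuan et al. (2010) use Armijo conditions, such as $D(z)-D(0)\le\sigma D'(0)z$. This condition holds for every descent step with $|z|\le|g|/H$. It therefore yields a decrease of at least $\sigma\beta g^2/H$, and a bound linear in $H$ for the independent order. Theorem 3 shows that the two line searches have different worst-case complexities.

### 4.3 Earlier Lower Bounds

Sun and Ye (2021) show that cyclic coordinate descent can be slower than the randomized method by a factor of order $n^2$. Their examples are quadratic, and the slowdown disappears under independent sampling. Lee and Sidford (2013) prove lower bounds for a class that includes accelerated methods, so those bounds grow only as the square root of the condition number. We know of no earlier lower bound superlinear in $H$ for Algorithm 1 under either random order.

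Using large populations to decide which random event happens first is familiar from computation with chemical reaction networks (Soloveichik et al., 2008). We borrow that idea, but no results, from this literature.

## 5. Discussion and Conclusions

Our problem is a worst-case construction. The polynomial bounding $n$ has a very large degree, $l$ is exponential in a power of $n$, and $C$ is correspondingly small. Many instances lie exactly on the margin at $\mathbf w^*$. The initial point is specially chosen, which the theorems of Chang et al. (2008) allow. We make no claim about $\mathbf w^0=\mathbf 0$ or about document data.

Three questions remain open: whether the factor $\log H$ can be removed, what the exact trade-off between $n$ and $H$ is, and whether the permuted order has a matching upper bound in terms of $H$ alone.

In summary, for independent sampling and fixed accuracy and confidence, the worst-case number of rounds over all dimensions is $H^2$ up to a logarithmic factor. Randomizing the order does not compensate for the weak test (3), whereas an Armijo test restores the linear dependence on $H$.

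## Appendix A. Proofs

We first collect three properties of a step. They apply to both $f$ and $F$.

**Lemma 5** *(a) We have $\lambda\ge\beta D''(0)/H$. Hence $|z|\ge\beta|g|/H$, and the decrease is at least $\sigma\beta^2g^2/H^2$.*

*(b) The full Newton step ends at the average of the zeros of the active terms, weighted by their curvatures.*

*(c) If the full step activates no new term, it is accepted.*

**Proof** If $\lambda\le D''(0)/H$, then $|z|\le|g|/H$, so
$$D(z)-D(0)\le-|gz|+Hz^2/2\le-z^2/2.$$
This proves (a). The full step minimizes the sum of the active squares, which proves (b). In (c), this sum bounds $D$ from above at the end point, so the decrease is at least $z^2/2$. ■

### A.1 Proof of Lemma 1

Shift the variable so that $D$ is minimized at 0. Write $D'=\Phi+\Psi$, where $\Psi$ comes from the instances whose residual decreases with the variable and $\Phi$ comes from all other terms. Then $\Phi$ is convex, $\Psi$ is concave, and $D''=\Phi'+\Psi'$, with one-sided derivatives $\Phi'\ge1$ and $\Psi'\ge0$. A step from $x$ to $x'$ satisfies

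$$|D'(x)|\ge D''(x)|x'-x|. \tag{9}$$

Call the step *crossing* if $xx'<0$. By Lemma 5(a), a non-crossing step decreases $D$ by at least $\beta D'(x)^2/(2H)$.

Consider a crossing step, say with $x<0<x'$, and put $\gamma=-D'(x)$ and $\gamma'=D'(x')$. On $[x,0]$,
$$D''\le\Psi'(x)+\Phi'(0)\le(\gamma+\gamma')/x'=:M.$$
Thus $D(x)-D(0)\ge\gamma^2/(2\min(M,H))$. If the decrease is less than $\gamma^2/(4H)$, then
$$\gamma'x'\ge D(x')-D(0)\ge\tfrac12(D(x)-D(0))\ge\gamma^2/(4M).$$
Hence $\gamma^2\le4\gamma'(\gamma+\gamma')$, and so $\gamma'\ge\gamma/5$. Applying this to the steps before the first non-crossing step proves the lemma, unless all six steps cross.

In that case we may write the iterates as $z_1,z'_1,z_2,z'_2,z_3,z'_3,z_4$, with $z_1<z_2<z_3<z_4<0<z'_k$. Put $\alpha_k=\Phi'(z_k)$, $d_k=z_{k+1}-z_k$ and $L=|z_4|$. Let $T_k$ be the tangent of $\Phi$ at $z'_k$. By (9) and the concavity of $\Psi$,
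$$\Phi(z_k)+\alpha_k(z'_k-z_k)\le-\Psi(z'_k)\le T_k(z_{k+1}).$$
With $G_k=\Phi-T_k\ge0$, convexity gives

$$0\le G_k(z_{k+1})\le\alpha_{k+1}d_k-\alpha_kL. \tag{10}$$

Suppose that every $d_k\le L/2$. Then (10) for $k=3$ gives $\alpha_4\ge2\alpha_3$. For $k=1,2$ it gives $G_1(z_2)\le\alpha_2L/2\le\alpha_3d_2/2$. However,
$$G_1(z_2)\ge G_1(z_2)-G_1(z_3)\ge(\alpha_4-\alpha_3)d_2\ge\alpha_3d_2,$$
a contradiction. Therefore $|z_4|\le\frac23|z_1|$. By convexity, the total decrease is at least $\frac13(D(z_1)-D(0))\ge g^2/(6H)$. ■

### A.2 Proof of Theorem 2

Strong convexity gives $\|\nabla f(\mathbf w)\|^2\ge2(f(\mathbf w)-f(\mathbf w^*))$. By Lemma 5(a), each step multiplies the expected gap by at most $1-2\sigma\beta^2/(nH^2)$.

For each $i$, a block of six steps uses only coordinate $i$ with probability $n^{-6}$, and no step increases $f$. By Lemma 1, each block multiplies the expected gap by at most $1-2\cdot5^{-12}\beta/(n^6H)$. Markov's inequality gives both bounds. ■

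### A.3 Proof of Lemma 4

Apart from $\frac12\|\mathbf u\|^2$, each term of (6) has the form $\frac\omega2(\boldsymbol\ell^T\mathbf u)^2$ or $\frac\omega2(\boldsymbol\ell^T\mathbf u)_+^2$, with rational data. Define $\mathbf w^*=-\sum\gamma_{\boldsymbol\ell}\boldsymbol\ell$, summed over the ordinary squares. Here $\gamma_{\boldsymbol\ell}=1$ for the forms $a_t-2\theta p$, and $\gamma_{\boldsymbol\ell}=10\eta^{40}$ for the forms $U-\alpha'_Us_{t+1}$.

At $\mathbf w^*$ all nodes are 0, all registers are $-10$, $a_t=-1+o(1)$ and $p=2+o(1)$. The forms $W,V,J,J',U$ therefore take the values $-3,-3/\kappa,-14,-13,-10$, up to $o(1)$.

Put $\mathbf u=\mathbf w-\mathbf w^*$. For a one-sided term, let $\nu=-\boldsymbol\ell^T\mathbf w^*>0$. Then
$$\frac\omega2(\boldsymbol\ell^T\mathbf u)_+^2=\frac{\omega\nu^2}2\big(1+\boldsymbol\ell^T\mathbf w/\nu\big)_+^2.$$

Next, $\frac12\|\mathbf u\|^2$ equals $\frac12\|\mathbf w\|^2+\sum\gamma_{\boldsymbol\ell}\boldsymbol\ell^T\mathbf w$ up to a constant. For an ordinary square, let $\nu=\gamma_{\boldsymbol\ell}/\omega-\boldsymbol\ell^T\mathbf w^*$. Up to a constant,
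$$\frac\omega2(\boldsymbol\ell^T\mathbf u)^2+\gamma_{\boldsymbol\ell}\boldsymbol\ell^T\mathbf w=\sum_\pm\frac{\omega(L^2\pm\nu L)}4\big(1\pm\boldsymbol\ell^T\mathbf w/L\big)^2.$$
Take $L=10$ for the forms $a_t-2\theta p$ and $L=h^2$ for the others. Then both weights are positive, and both residuals are positive near $\mathbf w^*$.

Thus, near $\mathbf w^*$ and up to a constant, $F$ is $\frac12\|\mathbf w\|^2$ plus L2 losses with positive rational weights. Let $1/C$ be a common denominator of the weights, and repeat each instance accordingly. By convexity, $\mathbf w^*$ minimizes the resulting $f$.

The total weight is $Cl=O(mh)$, and $P=O(\kappa)$. The curvature of each term is unchanged. Each stage contributes $O(h/m)$ to the curvature bound of the coordinate $\sqrt m\,p$. Every other coordinate occurs in at most two stages and receives $O(h)$, while $a_t$ receives at least $h$. Hence $H=\Theta(h)$. ■

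### A.4 Properties of the Random Order

We attach some bookkeeping to the sequence of chosen coordinates. One stage is the *head*, initially stage 0. One node of each node vector is *marked*, initially the first. When $t$ is the head, three steps occur in turn.

1. The *exit* is the next step on $a_t$ or on the marked node of $\mathbf b_t$.
2. The *relay* is the next step on a node of $\mathbf c_t$. The mark of $\mathbf c_t$ moves to that node.
3. The *entry* is the next step on a node of $\mathbf b_{t+1}$. The mark of $\mathbf b_{t+1}$ moves to that node, and $t+1$ becomes the head.

A *checkpoint* is a step on a level-0 coordinate or on an already marked node. A *window* is a block of $\tau$ consecutive rounds.

A *group* is a register or a node vector. For a member $u_i$ of a group $G$,

$$\nabla_iF=\phi_G+\psi_i,\qquad|\psi_i|\le H|u_i|. \tag{11}$$

Here $\phi_G$ comes from the terms containing the sum of $G$. The other terms containing $u_i$ add up to an even function of $u_i$, whose derivative is $\psi_i$. For registers, $\psi_i=u_i$. Explicitly,

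$$\begin{gathered}
\phi_{\mathbf c_t}=-\sum_k\mu_k(J_{t,k})_+,\qquad\phi_{\mathbf b_t}=4\phi_{\mathbf c_t}-2\sum_k\mu_k\mathbb E(J'_{t-1,k})_+,\\
\phi_U=\eta^2(U-L_U)+\eta(U)_++g_U.
\end{gathered} \tag{12}$$

The term $\eta(U)_+$ is absent for $U=Y_t$. The gate contribution satisfies $0\le g_U\le\max(|\phi_{\mathbf c_t}|,|\phi_{\mathbf b_{t+1}}|)$.

Call $G$ *busy* if $|\phi_G|\ge\eta^3$, and call a coordinate *large* if $|u_i|>\eta^4$. Set

$$T=\left\lfloor\frac{h^2\log(1/\varepsilon)}{1000\kappa^2m}\right\rfloor\le h^3.$$

**Lemma 6** *Under either order, the following hold with probability at least $1-1/h$. The first three concern every window that starts in the first $T$ rounds, and the last concerns the first $T$ rounds.*

*(E1) Each level-0 coordinate is chosen between 1 and $3\tau$ times, and there are at most $5\tau$ exits.*

*(E2) Each node marked at the start of the window is chosen twice, with neither $p$ nor the $a_t$ of its stage chosen in between.*

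*(E3) In each node vector, the nodes that are never chosen carry at most a fraction $h^{-5}$ of its 1-norm at the start of the window.*

*(E4) As long as the nodes have had total absolute value at most $h$, the following holds for every group $G$. While $G$ is busy, no checkpoint occurs, and no large or lower-level coordinate is chosen. The absolute values of the nodes chosen while $G$ is busy, taken just before their steps, sum to at most $\eta$.*

**Proof** In the independent order, a given coordinate is missed in a window with probability at most $e^{-\tau}$. It is chosen more than $3\tau$ times with probability at most $e^{(e-1)\tau-3\tau}$. Each step is an exit with conditional probability at most $2/n$, so more than $5\tau$ exits occur with probability at most $e^{2(e-1)\tau-5\tau}$.

In the permuted order, let $t$ be the head at the start of a round, and let $X$ count the exits in that round. After an entry, the new marked node cannot be chosen again in the same round. Thus $X>j$ requires $a_{t+1},\dots,a_{t+j}$ to appear in this order, which has probability at most $1/j!$. The conditional expectation of $e^X$ is therefore at most $1+e^{1+e}\le e^4$. More than $5\tau$ exits in a window occur with probability at most $e^{-\tau}$.

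Under either order, two consecutive rounds contain a given pattern in (E2) with probability at least $1/18$. By Markov's inequality, (E3) fails for a given vector and window with probability at most $h^5e^{-\tau}$. For large $K_1$, a union bound gives (E1)–(E3) with probability at least $1-1/(2h)$.

For (E4), fix a group $G$ with $N$ members. Give weight 1 to marked nodes, large coordinates and lower-level coordinates. Give every other node weight $|u_i|/\eta$ until the total absolute value of the nodes first exceeds $h$, and weight 0 afterwards. All remaining coordinates have weight 0. By (8), at most $2h^2\eta^{-8}$ coordinates are large. From the group sizes, the total weight is always at most $\eta^{10}\sqrt N$.

Call a step *productive* if $G$ is busy and a member of $G$ that is not large is chosen. By (11) and Lemma 5(a), such a step decreases $F$ by at least $\sigma(\beta\eta^3/(2H))^2$. Hence there are at most $\eta^{-7}$ productive steps.

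Each step is uniform on a set of candidates: either all coordinates, or those not yet used in the round. Suppose that $G$ is busy and at least $\sqrt N$ of its members are candidates. At least $\sqrt N/2$ of these are not large. The conditional expected weight of the chosen coordinate is then at most $2\eta^{10}$ times the conditional probability of a productive step. Such steps contribute at most $2\eta^3$ in expectation over the run.

Fewer than $\sqrt N$ candidates from $G$ can remain only in the permuted order. A given coordinate is chosen that late in a round with probability at most $1/\sqrt N$. Its weight does not increase between the start of the round and its step. These steps contribute at most $T\eta^{10}$ in expectation.

By Markov's inequality, the total weight chosen while $G$ is busy is less than 1 with probability at least $1-3\eta^3$. A union bound over the $O(mh)$ groups gives (E4). ■

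### A.5 The Trajectory

From now on assume (E1)–(E4). The rest of the argument is deterministic.

Let $b_t$ and $c_t$ be the values of the marked nodes, and put $v_t=2b_t-s_t$. Initially and after each entry, define $\rho$ and $q$ from the head $t$ by

$$q+\rho=2b_t+a_t,\qquad q=\frac{h\rho}{3m}. \tag{13}$$

They stay fixed until the next entry. Initially $\rho=1$ and $q=p$. We have $(1-\theta)q=\rho$, and the head satisfies $v_t=\rho+q-p$ until its exit.

A stage is *at rest* if
$$b_t=c_t=0,\qquad\|\mathbf b_t\|_1,\|\mathbf c_t\|_1\le h^{-5}\rho,\qquad|s_t-\rho|\le3h^{-1/3}\rho.$$

**Lemma 7** *There is an absolute constant $K_0$ such that, for large $\kappa$ and then large $h$, the following hold during the first $T$ rounds.*

*(I1) In each node vector, the unmarked nodes have 1-norm at most $K_0\rho/h$.*

*(I2) $|p-q|\le h^{-1/3}\rho$, and $v_t\le2h^{-1/3}\rho$ for every stage other than the head.*

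*(I3) $0\le b_t,c_t\le1.1\rho$ and $0.9\rho\le s_t\le3\rho$ for all $t$.*

*(I4) A stage other than the head is at rest if it has never been the head, or if $4\tau$ full rounds have passed since its last exit.*

*(I5) Each entry multiplies $\rho$ by a factor in $[1-12\kappa^2m/h^2,\,1]$.*

**Proof** The statements hold initially. We assume them up to a given step and show that they hold after it. Hidden constants below do not depend on $\kappa$. A quantity is *negligible* if it is $O(h^{-5}\rho)$, and $x\approx x'$ means $x-x'=o(\rho)$.

We begin with some consequences of the induction hypothesis.

- There are at most $10T$ entries, so (I5) and the choice of $T$ give
$$\varepsilon^{1/4}\le\rho\le1. \tag{14}$$
By (I1) and (I3), the condition in (E4) holds.
- In $O(\tau)$ rounds, $\rho$ changes by a factor $1-o(1/m)$, and $q$ changes by $O(\tau\kappa^2\rho/h)$.
- Any $5\tau$ rounds contain at most $25\tau<m-3$ exits. So the two stages after the head are at rest.
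- Since $F\le h^2$, every register is $O(h/\eta)$, and $\eta(U)_+=O(h\sqrt\eta)$ for $U\ne Y_t$. Hence the register sum in $W_t$ is negligible, and so is $\phi_U-g_U$. The $\eta^2$-terms in (6) have negligible first and second derivatives in $p$ and $a_t$.

Put $\nu=3K_0\rho/h$. Rows of $W_t$ and $V_t$ in which the marked node has sign $-1$ are inactive. The other rows lie within $\nu$ of $v_t$ and $b_t-s_t/\kappa$, respectively. Let $\pi_t\in[0,1]$ be twice the fraction of active rows of $W_t$. Then

$$|r_t-\pi_tv_t|\le\pi_t\nu. \tag{15}$$

**Step 1: Registers.** By (12), $\phi_U-g_U\ge2\eta^3$ if $U$ exceeds its target by at least $h^{-5}\rho$. Likewise, $\phi_U-g_U\le-2\eta^3$ if $U$ is at least that far below its target. At a checkpoint no group is busy, so $g_U<\eta^3$ and $|\phi_U|<\eta^3$. Therefore:

(R1) Just before a checkpoint, every register is within a negligible distance of its target. This also holds initially.

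A member of a register is chosen only when no node vector is busy, so $\phi_U$ is then $O(h\sqrt\eta)$. Its new value is a convex combination of its old value and $-\phi_U$. Thus all members remain $O(h\sqrt\eta)$, and their steps are negligible.

If $U$ exceeds its target by $h^{-5}\rho$, then it is busy. A member chosen at such a time is not large, so it moves down. Therefore:

(R2) A step that increases a register leaves it at most negligibly above its target.

In particular, $Y_t\le O(\rho)$, and the positive parts of all other registers are negligible.

**Step 2: Gates.** Call stage $t$ *shut* if all $Z_{t,k}$ and $Z'_{t,k}$ are at most $-h\rho/9$. Its gates are then inactive, and they remain so after any change of $O(\rho)$ in their variables.

If $r_t\le\rho/10$, then $\zeta,\zeta'\ge0.45\rho$ and $k\ge h/2$ show that the targets of these registers are at most $-h\rho/8$. Consider a stage that is not the head just before a checkpoint, or initially. By (I2), (R1) and (R2), it is shut at that time and stays shut until it is entered.

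Now consider the head $t$ between its entry and its exit. Here $r_t\approx v_t\approx s_{t+1}\approx\rho$, so $\zeta\approx\zeta'\approx\rho$. From the preceding checkpoint to the entry, the target of $Y_t$ was $\approx3\rho/4$. Thus $Y_t\le\rho+o(\rho)$. Until the exit we also have $c_t=0$, because its derivative vanishes while $J_t$ is inactive. It follows that all gates of the head are at most $-\rho+o(\rho)$.

Hence the gates of a stage can be active only from its exit to the next checkpoint.

**Step 3: Exit, relay and entry.** Let $t$ be the head. Let $r,\zeta,\zeta'$ denote the values just before its exit. All three are $\approx\rho$, and $r-v_t$ is negligible.

*The exit.* On $a_t$ we have $D'(0)=hr+O(\rho)$ and $D''(0)=h+O(1)$. On $b_t$ we have $D'(0)=2hr+O(\kappa\rho)$ and $D''(0)=4h+O(\kappa)$. In both cases the full step gives $v_t=O(\kappa\rho/h)$. The term $h\mathbb E(W_t)_+^2$ drops by $hr^2/2+O(\rho^2)$. By (R1), at the end of the full step,
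$$J_{t,k}=\zeta+Z_{t,k}+O(\kappa\rho/h).$$

Let $k_1=(h-\kappa^2)r/\zeta=(1+o(1))h$. Up to a negligible error, $Z_{t,k}=\min(0,(k_1-k)\zeta)$. So the gates with $k\le k_1$ are equal up to negligible errors, and those with $k\ge k_1+2$ are inactive. At most two indices lie in between, and each has $\mu_k\le4$. Consequently,

$$\frac12\sum_k\mu_k(J_{t,k})_+^2=\frac{k_1^2\zeta^2}{2h}+O(\kappa\rho^2)=\Big(\frac h2-\kappa^2\Big)r^2+O(\kappa\rho^2). \tag{16}$$

Stage $t-1$ is shut. By (7), the remaining terms change by $O(\kappa\rho^2)$ in total. Thus $F$ decreases by $\kappa^2r^2+O(\kappa\rho^2)$. For large $\kappa$, the full step satisfies (3).

*The relay.* Now $\mathbf c_t$ is busy. Until the relay, only level-3 nodes of other stages are chosen, and they do not affect the terms under discussion.

The relay node starts at a negligible value. In the average of Lemma 5(b), the total weight is $\Theta(h)$. All but $O(1)$ of it belongs to gates within a negligible distance of $\max_kJ_{t,k}$. The full step therefore has length $\zeta+O(\kappa\rho/h)$, and it leaves

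$$\max_kJ_{t,k}\le O(\rho/h). \tag{17}$$

The constant in (17) depends on neither $K_0$ nor $\kappa$.

By (4), the rows of $J'_{t,k}$ in which the relay node has sign $+1$ become $\zeta'+Z'_{t,k}+O(\kappa\rho/h)$. The other rows are inactive. Repeating the computation of (16) with $(h-2\kappa^2)r/\zeta'$ in place of $k_1$ gives

$$\sum_k\mu_k\mathbb E(J'_{t,k})_+^2=\Big(\frac h2-2\kappa^2\Big)r^2+O(\kappa\rho^2). \tag{18}$$

Again $F$ decreases by $\kappa^2r^2+O(\kappa\rho^2)$, and the full step is accepted.

*The entry.* Now $\mathbf b_{t+1}$ is busy, so only unmarked nodes are chosen until the entry. Step 4 shows, using (17) but nothing about the entry, that the unmarked part of $\mathbf c_t$ has 1-norm $O(\rho/h)$ in this period. Hence (18) remains valid.

The entry node starts at a negligible value, with $W_{t+1}$ and $V_{t+1}$ inactive. As before, its full step has length $\zeta'+O(\kappa\rho/h)$ and leaves

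$$\max_{k,\boldsymbol\xi}J'_{t,k}\le O(\rho/h), \tag{19}$$

with a constant independent of $K_0$ and $\kappa$. By (4), the new head has

$$v_{t+1}=(1-3\kappa^2/h)r+O(\kappa\rho/h). \tag{20}$$

Thus $h\mathbb E(W_{t+1})_+^2=(h/2-3\kappa^2)r^2+O(\kappa\rho^2)$. Comparison with (18) shows that this full step is also accepted.

The variable $p$ has not moved since the exit. By (13) and (20), $q+\rho$ decreases by $3\kappa^2r/h+O(\kappa\rho/h)$. This proves (I5).

**Step 4: Other steps on unmarked nodes.** Suppose first that the gates containing the sum of a node's vector are inactive. As a function of that node, $F$ is an even, strictly convex function plus nonnegative terms that vanish at the current point. A descent step therefore cannot increase the node's absolute value.

By Steps 2 and 3, it remains to treat $\mathbf b_t$ and $\mathbf c_t$ after a relay, and $\mathbf b_{t+1}$ after the entry, up to the next checkpoint. Let $\Lambda$ and $\Lambda'$ be the positive parts of the left sides of (17) and (19).

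In this period $r_t=o(\rho)$. The targets of $Z_{t,k}$ and $Z'_{t,k}$ are at most $-h\rho/8$, and the target of $Y_t$ is at most $0.8\rho$. Since $\bar c_t\approx\rho$ and $v_t\approx0$, (R2) shows that a register can increase only if its gates are inactive afterwards. Register steps therefore increase neither $\Lambda$ nor $\Lambda'$.

Using (11), split a node step into
$$z_1=-\lambda\phi_G/D''(0)\ge0,\qquad z_2=-\lambda\psi_i/D''(0).$$
If no register of stage $t$ is busy, that stage is shut and the first case applies. Over all other steps, (E4) gives $\sum|z_2|=O(hH\eta)$, which is negligible. The part $z_1$ behaves as follows.

- On $\mathbf c_t$, we have $z_1\le\Lambda$. It lowers $\Lambda$ by $z_1$ and raises $\Lambda'$ by at most $2z_1$.
- On $\mathbf b_t$, we have $4z_1\le\Lambda$. It lowers $\Lambda$ by $4z_1$.
- On $\mathbf b_{t+1}$, we have $z_1\le\Lambda'$. It lowers $\Lambda'$ by $z_1$.

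By (17), the parts $z_1$ on $\mathbf b_t$ and $\mathbf c_t$ sum to $O(\rho/h)$. By (19), so do those on $\mathbf b_{t+1}$.

Between two periods of rest, a vector receives at most two such contributions. These periods are $O(\tau)$ rounds apart, by (I4) and because a head exits within $2\tau$ rounds. This proves (I1) with an absolute constant $K_0$.

**Step 5: Return to rest.** Consider a checkpoint on $c_t$, $b_t$ or $a_t$, where $t$ is not the head. The Newton steps described below have length $O(\rho)$, so shut stages play no role. If $t-1$ is the head, then $t$ is at rest and the step has length $o(\rho)$. In all cases the gates remain inactive.

*A step on $c_t$* sets it to 0.

*A step on $b_t$* ends in $[0,b_t]$ and is a full step, by Lemma 5(b) and (c). Suppose that some row of $W_t$ is active. Then $b_t\ge0.44\rho$, and (15) gives
$$D'(0)\ge2h\pi_t(v_t-\nu)+\kappa\rho/3,\qquad D''(0)=4h\pi_t+\kappa+1.$$
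By (I2), for $\kappa>40K_0$ and large $h$,
$$2D'(0)-(v_t+\nu)D''(0)\ge2\kappa\rho/3-8h\nu-(\kappa+1)(v_t+\nu)>0.$$
The step therefore leaves $v_t<-\nu$. So $W_t$ stays inactive until $p$ or $a_t$ moves.

If instead $W_t$ is inactive, Lemma 5(b) shows that after the step

$$b_t\le\frac\kappa{\kappa+1}\Big(\frac{s_t}\kappa+\nu\Big)<\frac{s_t}\kappa-\nu. \tag{21}$$

Then $V_t$ stays inactive until $p$ or $a_t$ moves. Also $b_t\le3\rho/\kappa$, so $W_t$ stays inactive until the stage is entered again. If both $W_t$ and $V_t$ are inactive, the step sets $b_t=0$.

*A step on $a_t$* moves toward a weighted average of the following points, up to a negligible error:

- the point $\theta p$, with weight 2;
- zeros of active rows of $W_t$, at which $s_t\le2.3\rho$;
- zeros of active rows of $V_t$, at which $s_t\le1.2\kappa\rho$, with total weight at most $1/\kappa$.

The zeros of active rows lie below the current $a_t$. Hence the new value is at least $\min(a_t,p-2.3\rho)$, and it exceeds $\max(a_t,\theta p)$ by at most a negligible amount. If $W_t$ and $V_t$ are inactive and $b_t=0$, the step is full and sets $a_t=\theta p$ up to a negligible error.

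This step decreases $F$ and changes the terms other than $h\mathbb E(W_t)_+^2$ by $O(\rho^2)$ in total. Therefore

$$v_t^{\mathrm{new}}\le(v_t)_++O(\rho/\sqrt h). \tag{22}$$

Now consider the four consecutive windows after the round of an exit from stage $t$.

1. The first contains a step on $p$. So the entry and the next checkpoint have occurred by its end.
2. In the second, the two steps supplied by (E2) produce (21), and $c_t$ becomes 0.
3. In the third, the two steps supplied by (E2) set $b_t=0$.
4. In the fourth, every chosen node of the stage becomes 0, and $a_t$ is reset to $\theta p$.

By (E3), (I1) and (I2), the stage is now at rest. Later windows act like the fourth and keep it at rest. The same applies to stages that have never been the head. This proves (I4).

Every $a_t$ has equalled $\theta p$, up to a negligible error, within the last $O(\tau)$ rounds. Over this time $p\approx q$. The bounds on the steps of $a_t$, together with $s_t\le2\rho+o(\rho)$ after an exit, give $\rho-o(\rho)\le s_t\le2.3\rho+o(\rho)$. Newly marked nodes have value $\approx\rho$ and then decrease to 0 within $O(\tau)$ rounds. This proves (I3).

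**Step 6: The variable $p$.** For each stage other than the head, put $q_t=2b_t+a_t=p+v_t$. At a step on $p$ all gates are inactive. By (7), (13) and (15), the first and generalized second derivatives of $F$ with respect to $p$ are
$$h\Big[(p-q)+\sum_t\pi_t(p-q_t)\Big]+O(m\rho)\qquad\text{and}\qquad h\Big(1+\sum_t\pi_t\Big)+O(m).$$
The sums omit the head, and the last $O(m)$ term is nonnegative. Apply Lemma 5(a) to the coordinate $\sqrt m\,p$. We obtain

$$p^{\mathrm{new}}=p+\chi(q-p)+\chi\sum_t\pi_t(q_t-p)+O(m\rho/h), \tag{23}$$

where $\chi(1+\sum_t\pi_t)\le1$ and $\chi\ge\chi_0:=\beta h/(mH)=\Omega(1/m)$.

Let $\Delta=\max\{|p-q|,\ \max_t(q_t-q)\}$. If $\pi_t>0$, then $q_t\ge p-\nu$, so $|q_t-q|\le\Delta+\nu$. Thus (23) gives

$$|p^{\mathrm{new}}-q|\le(1-\chi_0)\Delta+O(m\rho/h). \tag{24}$$

By (22), a step on $a_t$ leaves $q_t$ at most $\max(q_t,p)+O(\rho/\sqrt h)$. A step on $b_t$ does not increase $q_t$. At an entry, $q$ changes by $O(\kappa^2\rho/h)$, and the former head has $q_t=p+O(\kappa\rho/h)$.

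Consider a period of $10\tau$ rounds that starts with $\Delta=\Delta_0$. By (E1), all these errors sum to $O(m^2\rho/\sqrt h)$. The following statements hold up to that error.

- Throughout the period, $\Delta\le\Delta_0$.
- After the first window, $|p-q|\le(1-\chi_0)\Delta_0$, by (24).
- Each stage is at rest at some time after the first window, and then $q_t<p$. From that time on, $q_t-q\le(1-\chi_0)\Delta_0$ whenever $t$ is not the head.

The period therefore ends with $\Delta\le(1-\chi_0)\Delta_0+O(m^2\rho/\sqrt h)$. Initially $\Delta=0$, and $\rho$ changes by a factor $1-o(\chi_0)$ per period. Hence at all times
$$\Delta=O(m^3\rho/\sqrt h)=o(h^{-1/3}\rho).$$
Since $v_t=q_t-p\le2\Delta$, this proves (I2) and completes the induction. ■

### A.6 Proof of Theorem 3

Lemma 4 gives the bounds on $H$ and $ClP^2$, because $m=\Theta(\log h)$. Also $n=O(m\eta^{-360})\le(h/\varepsilon)^{O(1)}$.

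With probability at least $1-1/h$, the conclusions of Lemmas 6 and 7 hold. By (7), (8), (13), (14) and (I2), every iterate in the first $T$ rounds satisfies
$$F(\mathbf u)\ge\Big(\frac12+\theta^2\Big)mp^2=(1-o(1))\frac{h^2\rho^2}{6m}\ge(1-o(1))\sqrt\varepsilon\,F(\mathbf u^0)>\varepsilon F(\mathbf u^0).$$
Finally, $T=\Omega(h^2\log(1/\varepsilon)/\log h)$. ■
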